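\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\poly}{\mathrm{poly}}

\title{Image Inpainting Can Require Retraining for Almost Every Mask}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion based inpainting promises one model for all masks. Rout, Parulekar, Caramanis and Shakkottai proved such a universal mask principle in a linear model with Gaussian latents. We show that the principle can fail completely, for every architecture and training procedure, when the latents are random signs and the pixels carry inverse-polynomial noise. We construct such a model whose exact score is a network with one hidden layer. For almost every mask, a network of size $O(d^2)$ tailored to that mask inpaints the $d$ pixels with mean squared error at most $\epsilon$. Under the Learning With Errors assumption, no single polynomial-size network that receives a uniformly random mask as input beats filling with zeros by more than about $\epsilon$. We also characterize the principle for general efficiently samplable images and masks: it holds if and only if a form of public-key encryption does not exist.
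\end{abstract}

\section{Introduction}

We study what is lost when one model is asked to inpaint every mask. An inpainting method may train a new network for each mask, or it may train once and receive the mask at inference time. The second option includes RePaint~\cite{repaint}, which guides an unconditional Denoising Diffusion Probabilistic Model (DDPM)~\cite{ddpm}. It also includes conditional models trained on random masks~\cite{palette} and masked diffusion models~\cite{kim}. All of these rely on the expectation that one sufficiently large model can do what the separate networks can do.

Rout et al.~\cite{rout} gave this expectation a proof and a name, the \emph{universal mask principle}. Their data have the form $x=Az$, where $A$ has orthonormal columns and $z$ is Gaussian. They showed that a corrected version of RePaint recovers $x$, without retraining, for every mask that leaves $x$ determined. They left nonlinear data open.

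One line of later work extends the positive results to further priors, including log-concave distributions~\cite{xun}, low-rank Gaussian mixtures~\cite{leong} and sparse signals~\cite{lee}. Another line proves hardness. Gupta et al.~\cite{gupta} showed that posterior sampling can be intractable although the scores have small networks; see also~\cite{bruna,moitra}. Their instance uses one fixed mask, so if its one-way function resists circuits, retraining fails as well. Kim et al.~\cite{kim} showed, under a conjecture from statistical physics, that randomly masked prediction can be hard. These works do not show that the hard masks become easy after retraining. They therefore leave the central comparison unresolved:
\begin{quote}
\emph{If almost every mask has its own small and accurate inpainting network, is there one network of polynomial size that is accurate on a random mask?}
\end{quote}

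We show that the answer is no, by making a random mask act as a public key whose secret key is the retrained network. The closest precedents lie outside imaging. Advice that depends on a lattice or code can help to decode it~\cite{ar,bogdanov}. Random sparse constraint systems can have short certificates that no known efficient algorithm finds~\cite{fko}, and such systems have served as public keys under assumptions specific to them~\cite{abw}. In our problem the universal model may itself contain arbitrary polynomial-size advice about the data distribution. All hardness must therefore come from the mask, and we derive it from a standard lattice assumption.

\subsection{Contributions}

Our main result is a superpolynomial separation between retrained and universal inpainting (\textbf{Theorem~\ref{thm:main}}). To our knowledge it is the first. It holds for independent random masks of any fixed density, in the linear model of~\cite{rout} with sign latents and slight noise. The gap in error is nearly the largest possible, even though the score is available in closed form at every noise level (\textbf{Theorem~\ref{thm:score}}).

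Next, under an exponential hardness assumption, we give instances where retraining takes polynomial time while every universal model of a prescribed polynomial size fails (\textbf{Theorem~\ref{thm:fine}}). On these instances, retraining at inference time is an optimal way to be universal, up to a polynomial.

Finally, we show that an assumption of public-key type is unavoidable. For general efficiently samplable images and masks, a constant advantage for retraining is equivalent to the existence of a form of public-key encryption (\textbf{Theorem~\ref{thm:iff}}).

\textbf{Notation:} The symbol $\odot$ is the entrywise product. We use $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and TV for total variation distance. The submatrix of $G$ with rows $V$ and columns $I$ is $G_{V,I}$, and $G_V$ keeps all columns. A quantity is negligible if it is $n^{-\omega(1)}$.

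\section{Background}

\subsection{Denoising Diffusion Probabilistic Model}

A DDPM corrupts an image $x\in\R^d$ to $x_t=\sqrt{\bar\alpha_t}\,x+\sqrt{1-\bar\alpha_t}\,g$, where $g\sim\cN(0,I_d)$. Training estimates the score $\nabla\log p_t$, where $p_t$ is the density of $x_t$. Sampling uses the scores to reverse the corruption. RePaint interleaves reverse steps with insertion of the known pixels and with renoising, so the mask enters only at inference time.

\subsection{Learning With Errors}

Let $q$ be the least prime with $q\ge n^6$. Draw $C\in\F_q^{10^5n\times n}$ and $s\in\F_q^n$ uniformly, and let $g$ be a standard Gaussian vector. The Learning With Errors (LWE) problem asks to distinguish
\[
(C,\ Cs+\sqrt n\,g \bmod q)\qquad\text{from}\qquad (C,\ y),\quad y\text{ uniform on }[0,q)^{10^5n}.
\]
Let $\delta_n(S)$ be the largest difference of acceptance probabilities achieved by a circuit of size $S$. Regev~\cite{regev} gave a quantum reduction to this problem from approximating worst-case lattice problems within polynomial factors.

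\section{Theoretical Results}

We first treat the linear model (\S\ref{sec:gen}--\S\ref{sec:fine}) and then general distributions (\S\ref{sec:iff}).

\subsection{Problem Setup}

The images are
\begin{equation}\label{eq:model}
x=Az+\eta\xi,\qquad A\in\R^{d\times k},\quad A^TA=I_k,\quad z\text{ uniform on }\{\pm1\}^k,\quad \xi\sim\cN(0,I_d),
\end{equation}
with $z$ and $\xi$ independent and $\eta>0$. A mask is a vector $m\in\{0,1\}^d$ independent of $x$, where $m_i=1$ means that pixel $i$ is missing. In a \emph{$p$-random mask}, each pixel is visible independently with probability $p$. For $p=1/2$, all $2^d$ masks are equally likely.

We model a network as a Boolean circuit of fan-in two. It may use random bits, and it reads the leading binary digits of real inputs. A polynomial-size neural network of finite precision, together with any polynomial-time inference procedure around it, is such a circuit of polynomial size.
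\begin{itemize}
\item A \emph{retrained inpainter} of size $S$ consists of one circuit $\mathsf N_m$ of size at most $S$ for each mask. It outputs $\hat x=\mathsf N_m((1-m)\odot x)$.
\item A \emph{universal inpainter} of size $S$ is a single circuit $\mathsf U$ of size at most $S$. It outputs $\hat x=\mathsf U(m,(1-m)\odot x)$.
\end{itemize}
Both may depend arbitrarily on the data distribution, so both have unlimited training data and training time. The risk is
\[
\cR=\frac1d\,\E\,\|m\odot(\hat x-x)\|^2 .
\]
For $p$-random masks, filling with zeros has risk at most $1-p+\eta^2$.

If $z$ were standard Gaussian, retraining would gain nothing. With $\Sigma=AA^T+\eta^2I_d$ and visible set $V$, the optimal estimate would be $(\Sigma_V)^T\Sigma_{V,V}^{-1}x_V$, and one efficient algorithm computes it for all masks. Model~\eqref{eq:model} has the same mean and covariance as this Gaussian model.

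\subsection{Major Insights from Analysis}

Our main theorem uses the usual polynomial hardness of LWE. The stronger second assumption is used only in \textbf{Theorem~\ref{thm:fine}}.

\begin{assumption}\label{ass:lwe}
For every constant $c$, the advantage $\delta_n(n^c)$ is negligible.
\end{assumption}

\begin{assumption}\label{ass:exp}
There is $c_0>0$ such that $\delta_n(2^{c_0n})\le2^{-c_0n}$ for all large $n$.
\end{assumption}

\subsubsection{Generative Modeling using DDPM}\label{sec:gen}

The optimal two-state denoiser in~\cite{rout} is a multiple of $AA^T$. Sign latents insert one nonlinearity between the two factors.

\begin{theorem}[Generative Modeling]\label{thm:score}
In model~\eqref{eq:model}, let $v_t=\bar\alpha_t\eta^2+1-\bar\alpha_t$. For every $t$ and $u\in\R^d$,
\[
\nabla\log p_t(u)=\frac1{v_t}\Big(\sqrt{\bar\alpha_t}\,A\tanh\big(\sqrt{\bar\alpha_t}\,A^Tu/v_t\big)-u\Big).
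\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:score}.\end{proof}

\subsubsection{Image Inpainting with and without Retraining}

\begin{theorem}[Image Inpainting]\label{thm:main}
Suppose \textbf{Assumption~\ref{ass:lwe}} holds, and fix $p,\epsilon\in(0,1)$. There is a sequence of models~\eqref{eq:model} with $d\to\infty$, $k\ge(1-\epsilon)d$ and $d^{-O(1)}\le\eta\le1/d$ that has the following properties for $p$-random masks.
\begin{enumerate}
\item[(i)] For all large $d$, a retrained inpainter of size $O(d^2)$ has $\cR\le\epsilon$. Moreover, for every mask outside a set of probability $e^{-d^{1/4}}$, it recovers the first $\lceil(1-\epsilon)d\rceil$ signs of $z$ exactly, with probability $1-o(1)$ over the image.
\item[(ii)] For every constant $c$ and all large $d$, every universal inpainter of size $d^c$ has $\cR\ge1-p-\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices~\ref{app:lock}--\ref{app:main}.\end{proof}

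\textbf{No universal model:} Part (ii) covers RePaint and its variants with any polynomial number of resampling steps, as well as networks trained directly on $p$-random masks. The model may contain $A$, the score of \textbf{Theorem~\ref{thm:score}}, and the retrained networks of polynomially many masks.

\textbf{Small retrained networks:} The score network has $\Theta(d^2)$ weights. Each retrained network needs at most the same order of gates, so almost no mask is difficult on its own.

\textbf{Relation to the Gaussian case:} The recovery theorem of~\cite{rout} assumes $\|AA^T\mathrm{diag}(m)\|<1$, under which the visible pixels determine $Az$ by linear algebra. For $\epsilon<1-p$, our masks typically show fewer than $k$ pixels, and this norm equals one. Recovery is possible because the latents are discrete. Our theorem thus concerns the regime in which a nonlinear prior is needed, and it is consistent with theirs.

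\textbf{The mask as a public key:} The proof has three steps. First, we build a \emph{lock}, a list of linear forms that hides one bit. The visible forms determine a matrix, and their values are an LWE encryption of the bit under this matrix. The difficulty is that the list is fixed and known to the model. The mask must therefore generate a fresh uniform matrix, and the reduction must be able to sample a mask that generates a prescribed matrix. We obtain both properties from polynomial interpolation. Second, we add parity checks that are slightly too few to determine the missing bits. Opening the locks on a vanishing fraction of the bits then reveals all of them, while otherwise each missing bit without a lock stays unpredictable. Third, we realize all these forms as rows of a matrix with orthonormal columns.

\subsubsection{Image Inpainting with Efficient Retraining}\label{sec:fine}

A universal inpainter can always run the retraining procedure on its input mask. The networks of \textbf{Theorem~\ref{thm:main}} therefore cannot be found in polynomial time. When retraining is efficient, this simulation can still be essentially the best option.

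\begin{theorem}\label{thm:fine}
Suppose \textbf{Assumption~\ref{ass:exp}} holds, and fix $p,\epsilon\in(0,1)$ and $c\ge1$. There is a sequence of models~\eqref{eq:model}, with parameters as in \textbf{Theorem~\ref{thm:main}}, for which part (i) holds and $\mathsf N_m$ is computable from $m$ and a description of the model in time $d^{O(c)}$. For all large $d$, every universal inpainter of size $d^c$ has $\cR\ge1-p-\epsilon$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\subsubsection{Universal Masks vs Public-Key Encryption}\label{sec:iff}

A \emph{task} is a sequence of pairs of randomized circuits of size $\poly(n)$ that independently sample an image $x\in[-1,1]^d$ and a mask $m\in\{0,1\}^d$, where $d=d(n)$. Let $\cR_n^{\rm re}(S)$ and $\cR_n^{\rm uni}(S)$ be the least risks of retrained and universal inpainters of size $S$. We say that the \emph{general universal mask principle} holds if, for every task and all constants $c,\gamma>0$, there is $c'$ such that
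\[
\cR_n^{\rm uni}(n^{c'})\le\cR_n^{\rm re}(n^c)+\gamma\qquad\text{for all large }n.
\]

A \emph{public-key scheme with unrestricted key derivation} consists of randomized circuits of size $\poly(n)$: a sampler of public keys $pk$, an encryptor $\mathsf{Enc}(pk,b)$ for $b\in\{\pm1\}$, and one decryptor $\mathsf{Dec}_{pk}$ for each key. No efficient way of finding $\mathsf{Dec}_{pk}$ is required. We require two properties along some infinite set of $n$, for a sampled key and uniform $b$. Decryption errs with negligible probability, and every polynomial-size circuit given $(pk,\mathsf{Enc}(pk,b))$ has negligible advantage in guessing $b$. Ordinary public-key encryption secure against circuits is a special case.

\begin{theorem}\label{thm:iff}
The general universal mask principle holds if and only if there is no public-key scheme with unrestricted key derivation.
\end{theorem}
\begin{proof}See Appendix~\ref{app:iff}.\end{proof}

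One-way functions suffice to make inpainting hard~\cite{gupta}, whereas a constant gain from retraining already yields a public-key primitive. \textbf{Theorem~\ref{thm:iff}} does not imply \textbf{Theorem~\ref{thm:main}}. Its images are garbled circuits, and its masks reveal exactly one label from each of many pairs. Independent masks cannot enforce such a choice, since increasing events are positively correlated; see~\cite{gikos} for related obstacles. The lock avoids the need for this choice.

\section{Conclusion}

We showed that, under LWE, no polynomial-size model can match retraining in general, even for uniformly random masks and a linear model with a closed-form score. We also identified the cryptographic primitive that governs such gaps. Our matrix $A$ is designed for the given density $p$, and the retrained networks use $O(\log d)$ bits of each pixel, so we make no claim about natural images. It remains open whether the gap persists for a Haar-random $A$, over a constant range of densities, or at constant pixel noise.

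\appendix
\section{Technical Proofs}

\subsection{Proof of Theorem~\ref{thm:score}}\label{app:score}

Given $z$, we have $x_t\sim\cN(\sqrt{\bar\alpha_t}Az,v_tI_d)$. Since $\|Az\|^2=k$ for every $z$, averaging over the signs gives
\[
p_t(u)\propto e^{-\|u\|^2/(2v_t)}\prod_{j=1}^k\cosh\big(\sqrt{\bar\alpha_t}\,(A^Tu)_j/v_t\big).
\]
Taking the gradient of the logarithm proves the claim. \hfill$\square$

\subsection{A Lock Whose Public Key Is the Mask}\label{app:lock}

\textbf{Conventions for Appendices~\ref{app:lock}--\ref{app:main}.} Implicit constants may depend on $p$ and $\epsilon$. The integer $K$ is large, and
\begin{equation}\label{eq:params}
\ln K\le n\le K^{1/100},\qquad B=\Big\lceil\frac{60\ln K}{1-p}\Big\rceil,\qquad a=\Big\lceil\frac{2(B+2)}{p\epsilon}\Big\rceil .
\end{equation}
We describe reductions in real arithmetic. They apply only affine maps and modular reductions to real variables with polynomially bounded densities. Working with $\poly(S,K)$ digits therefore gives all digits read by a circuit of size $S$ correctly, except with probability $2^{-K}$. We omit these errors.

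A \emph{hint} modulo $Q$ is a value $\ell+\tau g\bmod Q$ in $[0,Q)$. Here $\ell$ is an integer linear form in some variables, $g$ is a fresh standard Gaussian, and $\tau=0$ (an \emph{exact} hint) or $\tau=\sqrt n$ (a \emph{noisy} hint). Each hint is visible independently with probability $p$. The \emph{pattern} records what is visible, and the \emph{view} is the pattern together with the visible values.

\begin{lemma}\label{lem:lock}
There is a list of at most $n^{12}$ hints modulo $q$, called a lock, whose variables are a bit $b$ and at most $n^{12}$ independent uniform \emph{private elements} of $\F_q$. There are sets of \emph{usable} and \emph{secure} patterns, with every usable pattern secure, such that:
\begin{enumerate}
\item[(a)] The pattern is usable with probability at least $3/4$.
\item[(b)] Each usable pattern has an integer combination of its visible hints, with coefficients smaller than $q$ in absolute value, whose distance to $q\Z$ is at most $q/n$ if $b=0$ and at least $2q/n$ if $b=1$. This holds for all values of the private elements, except with probability $e^{-n}$ over the noise. One can decide usability and find the combination in time $2^{O(n)}$.
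\item[(c)] Conditioned on the pattern being secure, circuits of size $S$ distinguish the views for $b=0$ and $b=1$ with advantage at most $2\delta_n(\poly(S,K))$.
\end{enumerate}
\end{lemma}

The lock hides its variables behind a random polynomial, as in Shamir's secret sharing~\cite{shamir}. It is opened with a short dual vector, as in~\cite{regev,gpv}.

\begin{proof}
\emph{Construction.} Let $H=10^4(n+1)$. Let $h$ be the least integer with $\kappa:=qp^h\le n^{-3}$, so that $\kappa>pn^{-3}$. Put
\[
N=\lceil6H/\kappa\rceil,\qquad t=\lceil(n+1)N\kappa+H/10\rceil .
\]
Choose disjoint sets $\mathcal B,\cP_0,\dots,\cP_n\subset\F_q$ with $|\mathcal B|=\lceil2H/p\rceil$ and $|\cP_j|=N$. This is possible because their total size is $O(n^5)$. Set $s_0=b$. Take as private elements $s_1,\dots,s_n$ and the coefficients of a polynomial $f$ of degree less than $t$. The hints are of two kinds.
\begin{itemize}
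\item For each $\beta\in\mathcal B$, there is a noisy hint $u_\beta=f(\beta)+\sqrt n\,g_\beta$.
\item For each $j$, each \emph{position} $\alpha\in\cP_j$ and each \emph{color} $c\in\F_q$, form the \emph{symbol} $f(\alpha)-cs_j$. Split it into $h$ shares, namely $h-1$ fresh private elements and the symbol minus their sum. Each share is an exact hint.
\end{itemize}
There are $O(n^{11}\log n)$ hints and private elements. Call a symbol \emph{open} if all its shares are visible. Symbols are open independently with probability $p^h$. The visible shares of symbols that are not open are uniform and independent of $f$, $s_0,\dots,s_n$ and all other visible values.

\emph{Secure patterns.} Let $J$ count the visible noisy hints and $M$ the open symbols. Call the pattern secure if
\begin{enumerate}
\item[(S1)] $H\le J\le3H$;
\item[(S2)] no position has two open symbols;
\item[(S3)] each $\cP_j$ carries at least $3H$ open symbols;
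\item[(S4)] $0\le t-M\le H/4$.
\end{enumerate}
Note that $6H\le N\kappa\le7H$. Condition (S1) fails with probability $o(1)$ by Chebyshev's inequality. Condition (S2) fails with probability at most $(n+1)N\kappa^2=O(1/n)$. By the Chernoff bound, (S3) fails with probability at most $(n+1)e^{-3H/4}$. Finally, $\mathrm{Var}(M)\le\E M=(n+1)N\kappa\le7H^2/10^4$. Hence $|M-\E M|\le H/10$ with probability at least $0.93$, and this implies (S4). The pattern is thus secure with probability at least $0.93-o(1)$.

For a secure pattern, let $\cO$ be the set of the $M$ positions with an open symbol. Write $c_\alpha$ and $v_\alpha$ for the color and value of the open symbol at $\alpha\in\cO$. Define the \emph{normalized pattern} by cyclically shifting the colors at each $\alpha\in\cO$ so that the open color becomes $0$. Such shifts preserve both security and the probability of a pattern. Hence, given the normalized pattern, the $c_\alpha$ are independent and uniform. From now on we condition on a secure normalized pattern.

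\emph{The view is an LWE sample.} Let $Z(X)=\prod_{\alpha\in\cO}(X-\alpha)$, and let $\rho$ be the quotient of $f$ by $Z$, a polynomial with $t-M$ coefficients. Lagrange interpolation of the remainder gives
\[
f(\beta)=\sum_{\alpha\in\cO}T_{\beta\alpha}f(\alpha)+Z(\beta)\rho(\beta),\qquad T_{\beta\alpha}=\frac{Z(\beta)}{(\beta-\alpha)Z'(\alpha)} .
\]
Restrict $\beta$ to the $J$ visible noisy hints, and write the last term as $Y\rho$ with $Y\in\F_q^{J\times(t-M)}$. Substituting $f(\alpha)=v_\alpha+c_\alpha s_j$ yields
\begin{equation}\label{eq:key}
u=Tv+Y\rho+bC_0+\sum_{j=1}^ns_jC_j+\sqrt n\,g \pmod q,\qquad C_j=\sum_{\alpha\in\cO\cap\cP_j}c_\alpha T_{\cdot\alpha}.
\end{equation}
The map $f\mapsto(f|_\cO,\rho)$ is a bijection. Therefore $(v,\rho)$ is uniform and independent of the colors and of $s_0,\dots,s_n$. The matrix $T$ is a Cauchy matrix with rows and columns scaled by nonzero factors, so any $J$ of its columns are linearly independent. By (S1)--(S3), the linear map from the colors in $\cO\cap\cP_j$ to $C_j\in\F_q^J$ is onto. It follows that $C_0,\dots,C_n$ are independent and uniform.

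\emph{Proof of (c).} Take the first $J$ rows of an LWE challenge $(C,y)$. For each $j\ge1$, use Gaussian elimination to draw the colors in $\cO\cap\cP_j$ uniformly, subject to $C_j$ being the $j$th column of $C$. Draw the colors in $\cO\cap\cP_0$ uniformly. Since $C$ is uniform and the maps are onto, all colors are independent and uniform, so the resulting pattern has the correct law. Draw $v$ and $\rho$ uniformly. Draw the shares of each open symbol uniformly subject to their sum being $v_\alpha$, and all other visible shares uniformly. Set
\[
u=Tv+Y\rho+bC_0+y\bmod q .
\]
If $y=Cs+\sqrt n\,g$, then by~\eqref{eq:key} this has the law of the true view for $b$. If $y$ is uniform, its law does not depend on $b$. The triangle inequality and averaging over normalized patterns prove (c).

\emph{Proof of (a) and (b).} Consider the lattice of $w\in\Z^J$ with $w^TY\equiv0$ and $w^TC_j\equiv0\pmod q$ for $1\le j\le n$. There are at most $H/4+n\le J/2$ constraints. The set $\{0,\dots,\lfloor\sqrt q\rfloor\}^J$ has more than $q^{J/2}$ elements, so two of them differ by a lattice vector. A shortest nonzero lattice vector $w$ therefore satisfies $\|w\|\le\sqrt{Jq}<q$. The deterministic algorithm of~\cite{mv} finds a shortest vector of a rank-$J$ lattice in time $2^{O(J)}$ times a polynomial in the input length. Here this is $2^{O(n)}$.

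The vector $w$ is nonzero modulo $q$ and independent of $C_0$. Thus $\theta=w^TC_0$ is uniform in $\F_q$. Call the pattern usable if it is secure and $\theta$ has distance at least $3q/n$ from $q\Z$. The second condition fails with probability at most $7/n$, which proves (a). By~\eqref{eq:key},
\[
w^T(u-Tv)=b\theta+\sqrt n\,w^Tg\pmod q .
\]
The left side is an integer combination of visible hints, and the coefficients of the exact hints may be reduced modulo $q$. The noise has variance at most $3Hnq$. It exceeds $q/n$ in absolute value with probability at most $2\exp(-q/(6Hn^3))\le e^{-n}$. This proves (b).
\end{proof}

\subsection{From a Few Locks to the Whole Image}

Take $a$ groups $b^{(0)},\dots,b^{(a-1)}\in\{0,1\}^K$ of independent uniform \emph{content bits}. Put
\[
L=\lceil K^{2/3}\rceil,\qquad r=\lfloor(1-p)(K-L/2)/p\rfloor .
\]
Give each of the first $L$ bits in each group its own independent lock. For a matrix $G\in\{0,1\}^{r\times K}$, add $r$ exact hints, called \emph{checks}:
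\[
\chi=\sum_{l=0}^{a-1}2^l\,Gb^{(l)}\bmod2^a .
\]
In the view of this system, every content bit and every hint is visible independently with probability $p$. The checks form a multilevel code~\cite{ih}, used here in the spirit of an all-or-nothing transform~\cite{rivest}. Packing $a$ parities into each check will keep the number of auxiliary pixels small.

\begin{lemma}\label{lem:aon}
There are a matrix $G$ and a set of \emph{good} patterns, of probability $1-\exp(-\Omega(K^{1/3}))$, such that:
\begin{enumerate}
\item[(a)] For each good pattern, a circuit of size $O(aK^2)$ recovers all content bits from the view with probability $1-o(1)$, whatever the values of the content bits and private elements. One can decide goodness and compute this circuit in time $2^{O(n)}\poly(K)$.
\item[(b)] Let $b$ be a content bit without a lock, and let $\mu$ indicate that $b$ is missing. Every circuit $\phi$ of size $S$ with values in $[-1,1]$ satisfies
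\[
\E[\mu\,(2b-1)\,\phi(\mathrm{view})]\le4aL\,\delta_n(\poly(S,K))+o(1),
\]
where the $o(1)$ term does not depend on $b$ or $\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V$ be the set of visible checks. Among the missing bits of group $l$, let $I_l^-$ index those without a usable lock, and let $I_l^+$ index those that have either no lock or a secure lock. By Lemma~\ref{lem:lock}(a),
\[
\E|I_l^-|\le(1-p)(K-\tfrac34L),\qquad \E|V|=(1-p)(K-\tfrac12L)+O(1),\qquad \E|I_l^+|\ge(1-p)(K-\tfrac14L).
\]
Each cardinality is a sum of $O(K)$ independent indicators. Put $\Delta=(1-p)L/8$. By Hoeffding's inequality, with probability $1-\exp(-\Omega(K^{1/3}))$,
\begin{equation}\label{eq:counts}
|I_l^-|+\Delta\le|V|\le|I_l^+|-\Delta\qquad\text{for all }l .
\end{equation}
Call a pattern good if, for all $l$ and all $i\le K$, the following hold over $\F_2$:
\begin{enumerate}
\item[(G1)] $G_{V,I_l^-}$ has full column rank;
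\item[(G2)] $G_{V,I_l^+\setminus\{i\}}$ has full row rank.
\end{enumerate}
A uniform binary $e\times e'$ matrix has rank below $\min(e,e')$ with probability at most $2^{-|e-e'|}$. For uniform $G$, a pattern satisfying~\eqref{eq:counts} therefore fails to be good with probability at most $2a(K+1)2^{-\Delta}$. By averaging, we can fix $G$ so that good patterns have the stated probability.

\emph{Proof of (a).} Open the usable locks by Lemma~\ref{lem:lock}(b). All answers are correct except with probability $aLe^{-n}=o(1)$. In group $l$, only the bits in $I_l^-$ remain unknown. Once the groups below $l$ are known, compute
\[
2^{-l}\Big(\chi_V-\sum_{l'<l}2^{l'}G_Vb^{(l')}\Big)\equiv G_Vb^{(l)}\pmod 2 .
\]
Subtract the contribution of the known bits and apply a precomputed left inverse, which exists by (G1). This recovers $b^{(l)}$ with $O(K^2)$ gates. Opening the locks takes $aLn^{12}(\log K)^{O(1)}=o(K^2)$ gates. Apart from Lemma~\ref{lem:lock}(b), the precomputation is Gaussian elimination.

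\emph{Proof of (b).} Go through the locks one at a time, replacing the bit inside a lock by $0$ whenever its pattern is secure. The content bits and checks stay unchanged. In each step, we may condition on the content bits and on everything outside the current lock, and hard-wire these into $\phi$. By Lemma~\ref{lem:lock}(c), the expectation changes by at most $4\delta_n(\poly(S,K))$. The extra factor of two comes from the range $[-1,1]$.

After the last step, fix a good pattern in which $b$ is missing. Condition on $b$ and on all content bits outside the sets $I_l^+$. The visible content bits and the locks now involve only the latter bits and independent randomness. We claim that $\chi_V$ is uniform on $(\Z/2^a\Z)^V$. Its $l$th binary digit is $G_Vb^{(l)}$ modulo $2$, plus a function of the lower groups, and its lower digits depend only on the lower groups. By (G2), this digit is uniform given those groups. The claim follows by induction on $l$. The view is therefore independent of $b$, so good patterns contribute zero to the expectation. The other patterns contribute $o(1)$.
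\end{proof}

\subsection{Embedding into the Linear Model}

The coarse part of our image will be the vector of signs itself, and the hints will occupy a few faint pixels. Placing cryptographic structure at a fine scale is an idea from~\cite{gupta}. Here everything must also be linear over the reals, and must tolerate the exposure of a fraction $p$ of all latents.

\begin{lemma}\label{lem:embed}
There is a model~\eqref{eq:model} with $aK\le k\le d\le(1+\epsilon/2)aK$ and $d^{-O(1)}\le\eta\le1/d$, whose first $aK$ signs encode the content bits by $z_i=2b_i-1$, such that:
\begin{enumerate}
\item[(a)] $\E(x_i-z_i)^2\le2\eta^2$ for $i\le aK$.
\item[(b)] Each content bit and each hint has its own pixel. For every mask, a circuit of size $d(\log d)^{O(1)}$ reads the view off the visible pixels, for some values of the private elements and up to TV error $o(1)$.
\item[(c)] An efficient randomized map turns the view into a mask and visible pixels, keeping the pattern on the content bits. Jointly with the content bits, its output is within TV distance $o(1)$ of $(m,(1-m)\odot x)$ for a $p$-random mask.
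\end{enumerate}
\end{lemma}

\begin{proof}
We introduce further uniform bits, each visible independently with probability $p$. The number of hints is $R\le r+aLn^{12}\le K/p$.

\emph{Step 1: private elements from bits.} Replace each private element by the sum modulo $q$ of $q^3$ fresh bits. If $e$ of these are missing, Fourier inversion on $\Z/q\Z$ shows that their sum is within TV distance $q\cos(\pi/q)^e$ of uniform. As $\cos(\pi/q)\le1-q^{-2}$, the expectation of this bound is at most
\[
q\big(1-(1-p)q^{-2}\big)^{q^3}\le q\exp(-(1-p)q).
\]
There are at most $K$ private elements, and $q\ge\ln^6K$. Up to TV error $o(1)$, they are therefore uniform and independent of one another, of the content bits, of the pattern, and of the visible fresh bits. This step adds at most $8aLn^{30}=o(K)$ bits, for a total of $k_0=aK+o(K)$. Hint $i$, with modulus $Q_i$, now has a linear form $\ell_i$ in these bits. Taking its coefficients in $[0,Q_i)$ gives $0\le\ell_i<k_0Q_i$.

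\emph{Step 2: modular reduction from a linear pad.} Let $\Gamma=K^5$, and draw weights $\omega_1,\dots,\omega_B$ uniformly from $\{0,\dots,\Gamma-1\}$. Let $W$ contain each $j\le B$ independently with probability $1-p$. Let $\nu$ be the law of $\sum_{j\in W}\omega_j\zeta_j$ for uniform bits $\zeta_j$. By Parseval's identity,
\[
\|\nu(\cdot+1)-\nu\|_2^2=\int_{-1/2}^{1/2}4\sin^2(\pi\vartheta)\prod_{j\in W}\cos^2(\pi\omega_j\vartheta)\,d\vartheta .
\]
The range $|\vartheta|\le1/\Gamma$ contributes at most $8\pi^2/(3\Gamma^3)$. Elsewhere, summing a geometric series gives $|\E\cos(2\pi\omega_j\vartheta)|\le1/(2\Gamma|\vartheta|)\le1/2$, so $\E\cos^2(\pi\omega_j\vartheta)\le3/4$. The expected product there is at most $(1-(1-p)/4)^B\le\Gamma^{-3}$. The expected integral is thus at most $31\Gamma^{-3}$. The difference $\nu(\cdot+1)-\nu$ is supported on at most $B\Gamma$ integers. By the Cauchy--Schwarz inequality and averaging, we can fix weights with
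\begin{equation}\label{eq:pad}
\E_W\|\nu(\cdot+1)-\nu\|_1\le\sqrt{31B}/\Gamma .
\end{equation}

Give hint $i$ its own $B$ fresh bits $\zeta_{ij}$ and the pad $P_i=\sum_j\omega_j\zeta_{ij}$. If $y_i\in[0,Q_i)$ is the value of the hint, then
\begin{equation}\label{eq:carry}
\ell_i+Q_iP_i+\tau_ig_i=y_i+Q_i(P_i+D_i),\qquad D_i=\lfloor(\ell_i+\tau_ig_i)/Q_i\rfloor .
\end{equation}
The carry $D_i$ is independent of the pad bits and their pattern, and $\E|D_i|\le k_0+2\le K^2$. Condition on everything except the missing pad bits, and apply~\eqref{eq:pad} and the triangle inequality. Deleting all carries changes the joint law of the values~\eqref{eq:carry} and the conditioned variables by at most $RK^2\sqrt{31B}/\Gamma=o(1)$ in TV.

\emph{Step 3: orthonormal columns.} Collect all $k=k_0+BR$ bits in a vector $b$, with the content bits first, and put $z=2b-\mathbf 1$. Let $F\in\Z^{R\times k}$ be given by $(Fb)_i=\ell_i+Q_iP_i$. Set $\sigma_i=\sqrt n$ for noisy hints and $\sigma_i=1/K$ for exact hints. Define
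\[
\eta=\frac1{K^3k\|F\|_F^2},\qquad E=\frac\eta2\,\mathrm{diag}(\sigma_i^{-1})\,F,\qquad A=\begin{pmatrix}(I_k-E^TE)^{1/2}\\ E\end{pmatrix}.
\]
Then $\|E\|\le\eta K\|F\|_F<1$ and $A^TA=I_k$. The number of pixels is $d=k+R$, and by~\eqref{eq:params},
\[
d-aK=o(K)+(B+1)R\le(B+2)K/p\le\epsilon aK/2 .
\]
The entries of $F$ are at most $\max(2^a,q)\Gamma=K^{O(1)}$, so $d^{-O(1)}\le\eta\le1/d$. Furthermore,
\[
\|Az-(z,Ez)\|\le\|E\|^2\sqrt k\le\eta/K .
\]
This proves (a). It also shows that, for every $z$, the law of $x$ is within TV distance $1/K$ of that of $\tilde x=(z,Ez)+\eta\xi$. We may therefore work with $\tilde x$, whose pixels are
\begin{equation}\label{eq:pixels}
\tilde x_j=z_j+\eta\xi_j\quad(j\le k),\qquad \tilde x_{k+i}=\frac\eta{\sigma_i}\big(\ell_i+Q_iP_i+\sigma_i\xi_{k+i}\big)-(E\mathbf 1)_i\quad(i\le R).
\end{equation}
For a noisy hint, $\xi_{k+i}$ plays the role of $g_i$.

For (b), read a content bit from the sign of its pixel. To read a hint, undo the affine map in~\eqref{eq:pixels}, round to an integer if the hint is exact, and reduce modulo $Q_i$. All signs and roundings are correct with probability $1-o(1)$.

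For (c), draw fresh values and a fresh pattern for all bits other than the content bits. For each visible hint $y_i$, form $y_i+Q_iP_i$, and add Gaussian noise of standard deviation $1/K$ if the hint is exact. Substitute the result for the bracket in~\eqref{eq:pixels}. For each visible bit, output its sign plus Gaussian noise of standard deviation $\eta$. By Step~2, omitting the carries costs $o(1)$ in TV. Once they are omitted, the missing bits of Step~1 affect the visible pixels only through the private elements. By Step~1, making these uniform and independent costs a further $o(1)$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:fine}}\label{app:main}

Take the model of Lemma~\ref{lem:embed}. It has $d=\Theta(K\log K)$, and the content pixels form a fraction at least $1-\epsilon/2$ of the image.

\emph{Retrained inpainter.} A $p$-random mask induces a good pattern except with probability $\exp(-\Omega(K^{1/3}))\le e^{-d^{1/4}}$. For such a mask, let $\mathsf N_m$ read the view by Lemma~\ref{lem:embed}(b) and decode it by Lemma~\ref{lem:aon}(a). It outputs the decoded signs on the content pixels and zero elsewhere. For other masks, it outputs zero. Its size is $O(d^2)$, and for a good pattern all $aK$ signs are correct with probability $1-o(1)$. By Lemma~\ref{lem:embed}(a), the content pixels contribute $o(1)$ to the risk. Each row of $A$ has norm at most one, so the other pixels contribute at most $(1+\eta^2)\epsilon/2$. This proves part (i) for every $n$ allowed by~\eqref{eq:params}.

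\emph{Universal inpainter.} Let $\mathsf U$ have size $S$. Write $\bar x_i$ for its $i$th output clipped to $[-1,1]$, and let $\mathcal I$ index the $a(K-L)$ content bits without a lock. Compose $\mathsf U$ with the map of Lemma~\ref{lem:embed}(c) and apply Lemma~\ref{lem:aon}(b). Uniformly in $i\in\mathcal I$,
\[
\E[m_iz_i\bar x_i]\le\lambda+o(1),\qquad \lambda:=4aL\,\delta_n(\poly(S,K)).
\]
Since $(\hat x_i-z_i)^2\ge(\bar x_i-z_i)^2\ge1-2z_i\bar x_i$, whenever $\lambda=o(1)$ we obtain
\[
\frac1d\sum_{i\in\mathcal I}\E[m_i(\hat x_i-z_i)^2]\ge(1-\epsilon/2)(1-p)-o(1).
\]
By Lemma~\ref{lem:embed}(a) and the triangle inequality in $L^2$, replacing $z_i$ by $x_i$ changes the square root of the left side by at most $2\eta$. Hence $\cR\ge1-p-\epsilon$ for large $d$.

\emph{Choice of $n$.} For Theorem~\ref{thm:main}, take $n=\lfloor K^{1/100}\rfloor$. For $S=d^c$, both $aL$ and $\poly(S,K)$ are polynomial in $n$, so Assumption~\ref{ass:lwe} gives $\lambda=o(1)$.

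For Theorem~\ref{thm:fine}, the size $\poly(d^c,K)$ is at most $K^{c_1c}$, for a constant $c_1\ge1$ that does not depend on $n$ or $c$. We may assume $c_0\le1$. Take $n=\lceil(c_1c/c_0)\log_2K\rceil$. Assumption~\ref{ass:exp} gives $\lambda\le4aL/K=o(1)$. By Lemma~\ref{lem:aon}(a), retraining takes time $2^{O(n)}\poly(K)=d^{O(c)}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:iff}}\label{app:iff}

We use three standard results. Their reductions treat each $n$ separately, so they apply to circuits along any infinite set of $n$. The correlation of a $[-1,1]$-valued guess with a sign is their expected product.
\begin{itemize}
\item \emph{Yao's XOR lemma}~\cite{gnw}. Suppose every polynomial-size circuit given $O$ has correlation at most a constant $\beta<1$ with a jointly distributed sign $\sigma$, for all large $n$. For $j\le\poly(n)$ independent copies, every polynomial-size circuit given $O_1,\dots,O_j$ then has correlation at most $\beta^j+n^{-\omega(1)}$ with $\sigma_1\cdots\sigma_j$.
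\item \emph{Pseudorandom generators}~\cite{gol}. They exist if there are two efficiently samplable ensembles that are computationally indistinguishable and have TV distance at least $1/2$.
\item \emph{Yao's garbled circuits}~\cite{aik}. Assume pseudorandom generators, and let $\Phi(y,w)$ be a polynomial-size circuit. From $w$ one can efficiently sample a string $\Lambda$ and labels $\Lambda_{j,0},\Lambda_{j,1}$ with the following property. For every $y$, the tuple $(\Lambda,(\Lambda_{j,y_j})_j)$ efficiently determines $\Phi(y,w)$. It can also be efficiently simulated from $\Phi(y,w)$, up to computational indistinguishability.
\end{itemize}

\emph{A scheme refutes the principle.} The laws of $(pk,\mathsf{Enc}(pk,b))$ for $b=\pm1$ are far apart in TV and computationally indistinguishable, so garbling is available. Garble the encryptor, with $y=pk$ and with $w$ consisting of a uniform sign $b$ and the encryption coins. The image lists the bits of $\Lambda$ and of all labels, followed by enough copies of $b$ to fill $90\%$ of the pixels. To draw a mask, sample $pk$ and reveal only $\Lambda$ and the labels $\Lambda_{j,pk_j}$.

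The retrained network evaluates the garbled circuit and applies $\mathsf{Dec}_{pk}$. It outputs the result on the copies of $b$ and zero elsewhere, with risk at most $0.1+o(1)$. The input of a universal inpainter can be simulated from $(pk,\mathsf{Enc}(pk,b))$. Its clipped outputs therefore have negligible correlation with $b$, and its risk is at least $0.9-o(1)$. This holds along an infinite set of $n$ for every polynomial size, so the principle fails.

\emph{A failure of the principle gives a scheme.} Let a task and constants $c$ and $\gamma\le1$ witness the failure. The risk $\cR_n^{\rm uni}(S)$ is bounded and nonincreasing in $S$. A diagonal argument therefore gives an infinite set of $n$ along which, for every integer $c'$, the risk $\cR_n^{\rm uni}(n^{c'})$ converges to a limit $u_{c'}$ and eventually exceeds $\cR_n^{\rm re}(n^c)+\gamma$. We work with large $n$ in this set.

Put $\alpha=\gamma/8$ and $u=\inf_{c'}u_{c'}$, and fix a dyadic $\tau\in(0,\alpha^2/4]$. Choose a polynomial-size universal inpainter $\mathsf U$ with $\cR(\mathsf U)\le u+\tau^2/2$, and an optimal retrained inpainter $\mathsf N$ of size $n^c$. By fixing coins and clipping, we may assume that both are deterministic with values in $[-1,1]$. Since $\mathsf U$ still has polynomial size, $\cR(\mathsf U)\ge\cR(\mathsf N)+\gamma$.

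Draw a uniform pixel $i$, and set $O=(m,(1-m)\odot x,i)$ and $\varrho=m_i(x_i-\mathsf U_i)\in[-2,2]$. As in regularity arguments~\cite{ttv}, near-optimality makes this residual hard to predict. For a polynomial-size $\phi(O)\in[-1,1]$, the universal inpainter $\mathsf U+\tau\phi$ also has polynomial size, so
\[
u-o(1)\le\cR(\mathsf U+\tau\phi)\le\cR(\mathsf U)-2\tau\,\E[\varrho\phi]+\tau^2 .
\]
Thus $\E[\varrho\phi]\le\tau$. On the other hand, $\psi=((\mathsf N_m)_i-\mathsf U_i)/2\in[-1,1]$ satisfies
\[
\cR(\mathsf N)=\E(\varrho-2m_i\psi)^2\ge\cR(\mathsf U)-4\,\E[\varrho\psi],
\]
and hence $\E[\varrho\psi]\ge\gamma/4$.

Let the public key be $m$. To encrypt $b$, sample $x$ and $i$, draw a sign $\sigma$ with conditional mean $\varrho/2$, and send $(O,b\sigma)$. To decrypt, multiply $b\sigma$ by a random sign with conditional mean $\psi$. For either message, the result has correlation $\E[\varrho\psi]/2\ge\alpha$ with $b$. For uniform $b$, the sign $b\sigma$ is independent of $(O,\sigma)$. An attacker therefore yields a predictor of $\sigma$ from $O$ with the same correlation, which is at most $\beta:=\tau/2\le\alpha^2/8$.

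It remains to polarize this scheme as in~\cite{sv,hr}, using independent keys for all copies.
\begin{enumerate}
\item Encrypt $j=\lceil\log_2n\rceil$ random signs whose product is $b$. Decryption has correlation at least $\alpha^j$. By the XOR lemma, attackers have correlation at most $\beta^j+n^{-\omega(1)}$.
\item Encrypt $b$ with $T=\lceil n\alpha^{-2j}\rceil=\poly(n)$ copies of that scheme, and decrypt by majority. By Hoeffding's inequality, the error is at most $e^{-n/2}$. By a hybrid argument, attackers have correlation at most $T\beta^j+n^{-\omega(1)}\le2n^{-2}+n^{-\omega(1)}\le1/2$.
\item Encrypt $n$ random signs whose product is $b$ with the second scheme. The error is at most $ne^{-n/2}$, and by the XOR lemma attackers have negligible correlation.
\end{enumerate}
The result is a public-key scheme with unrestricted key derivation. \hfill$\square$

\end{document}
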